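# Optimal Complexity and Block Size of Block Coordinate Algorithms for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many iterations a block coordinate algorithm needs to minimize a $\mu$-strongly convex function whose Hessian is dominated by a known matrix $\mathbf M$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbf M$, let $k$ be the largest $j$ with $\lambda_j/\mu\ge j^2$, and let $Q=\sum_j\min\{j,\sqrt{\lambda_j/\mu}\}$. With $b$ partial derivatives per iteration, the answer is $k+Q/b$. This holds for every matrix, dimension and block size, and the objective need not be quadratic. Thus $Q$ partial derivatives are necessary and sufficient, and the optimal block size is $Q/k$. The $k$ leading eigenvalues enter only through logarithms, whereas the bound for accelerated coordinate descent grows with their square roots. Our algorithm takes Newton steps on nested determinantal blocks and chooses its query points by a cutting plane rule. The main step of the proof shows that a few coordinates of each gradient suffice to build accurate cuts.

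## 1 INTRODUCTION

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is $\mu$-strongly convex and its curvature is bounded above by a known matrix $\mathbf M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. A block coordinate algorithm sees one block of entries of the gradient per iteration. How fast can such an algorithm be, and how large should its blocks be?

Mutný, Dereziński and Krause (2020) answered both questions for one algorithm, the Randomized Newton Method (RNM) of Qu et al. (2016). They drew the blocks from a determinantal point process with parameter $\beta$ and obtained the rate $\kappa\lambda_d/(\lambda_d+\beta)$, where $\kappa\mathbf M$ is a lower bound on the Hessian. From this they derived block sizes for exponential, polynomial and sparse spectra. Rodomanov and Kropotov (2020) analyzed determinantal blocks of fixed size.

This rate benefits from spectral decay only if $\mathbf M$ stays close to the true Hessian. For ridge-regularized logistic regression we have $\mathbf M=\frac14\mathbf A^\top\mathbf A+\mu\mathbf I$, but the Hessian tends to $\mu\mathbf I$ along generic rays. Hence $\kappa\le\mu/\lambda_1$, and at every block size the guarantee is no better than that of gradient descent.

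Acceleration removes only part of this dependence on $\lambda_1$. Accelerated coordinate descent uses $\tilde O(\sum_i\sqrt{\mathbf M_{ii}/\mu})$ partial derivatives (Allen-Zhu et al., 2016; Nesterov and Stich, 2017), and Hanzely and Richtárik (2019) extended it to blocks. That sum is at least $\sum_j\sqrt{\lambda_j/\mu}$.

More is known for quadratics. Yue et al. (2023) minimize them with $\tilde O(\sum_j\sqrt{\lambda_j/\mu})$ function values. With full gradients, $\tilde O(\min_j\{j+\sqrt{\lambda_j/\mu}\})$ calls suffice (Axelsson and Lindskog, 1986; Liu et al., 2023). When the Hessian is given explicitly, Dereziński and Yang (2024) and Dereziński and Sidford (2025) obtain fast solvers that are insensitive to the leading eigenvalues. The extensions of Yue et al. and Liu et al. to general convex functions assume a Lipschitz Hessian.

We settle the two questions over all block coordinate algorithms, with no higher-order smoothness. Up to logarithmic factors, the optimal number of iterations with blocks of size $b$ is
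$$k+\frac Qb,\qquad k=\max\Big\{j:\frac{\lambda_j}\mu\ge j^2\Big\},\qquad Q=\sum_{j=1}^d\min\Big\{j,\sqrt{\frac{\lambda_j}{\mu}}\Big\}.$$
For example, if $\lambda_j/\mu=1+d^3j^{-4}$, then $\tilde O(d)$ partial derivatives suffice. On the same spectrum, the bound for accelerated coordinate descent is at least $d^{3/2}$, and every method that reads whole gradients needs $\Omega(d^{3/2})$ partial derivatives.

Our algorithm follows the principle that a gradient at a suitable point yields either descent or a deep cut. Martínez-Rubio et al. (2026), Loginov et al. (2026) and Obozov and Gasnikov (2026) use this principle with full gradients, the last together with a regularized determinant as in our Lemma 3. The new difficulty is that a block does not determine a cut. The natural unbiased gradient estimate can have an error about $\sqrt k$ times the depth of the cut, and no function values are available to check progress.

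### 1.1 Contributions

- We give an algorithm that uses $\tilde O(k+Q/b)$ iterations for every $\mathbf M$ and $b$ (Theorem 1). To our knowledge, the resulting bound of $\tilde O(Q)$ partial derivatives is new even for quadratics with an unknown Hessian dominated by $\mathbf M$.
- We construct cuts from partial gradients whose total error at the unknown minimizer is small (Lemma 5). This is the main technical step.
- We show that the bound is optimal among all randomized algorithms (Theorem 2). This part is a short reduction to a theorem of Dorn et al. (2026).
- We identify $Q/k$ as the block size that minimizes the number of iterations and the number of partial derivatives at the same time, and we evaluate it for the three spectra considered by Mutný et al.

All of our bounds count oracle calls, not arithmetic operations.

### 1.2 Notation

For $S\subseteq[d]$, the matrix $\mathbf M_S$ agrees with $\mathbf M$ on $S\times S$ and is zero elsewhere. Its pseudoinverse is $(\mathbf M_S)^+$. We write $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$ and $s_\pm=\max\{\pm s,0\}$. The minimizer of $f$ is $x^*$ and $f^*=f(x^*)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ also hide logarithmic factors.

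## 2 ALGORITHM

Throughout, $f$ is differentiable and satisfies two conditions for all $x,h\in\mathbb R^d$.

**Assumption 1 (Smoothness).** For a known $\mathbf M\succ0$,
$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\|h\|_{\mathbf M}^2 .$$

**Assumption 2 (Strong convexity).** For known $\mu>0$ and $\kappa\ge0$ with $\mathbf B:=\mu\mathbf I+\kappa\mathbf M\preceq\mathbf M$,
$$f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle+\tfrac12\|h\|_{\mathbf B}^2 .$$

The introduction described the case $\kappa=0$. The assumption of Mutný et al. is the limit $\mu\to0$. To cover both, define
$$\rho_j=\frac{\lambda_j}{\mu+\kappa\lambda_j},\qquad k=\max\{j\in[d]:\rho_j\ge j^2\},\qquad Q=\sum_{j=1}^d\min\{j,\sqrt{\rho_j}\}.$$
Since $\rho_1\ge\dots\ge\rho_d\ge1$ and $\rho_j<(k+1)^2$ for $j>k$,
$$Q=\frac{k(k+1)}2+\sum_{j>k}\sqrt{\rho_j},\qquad \max\{d,k^2/2\}\le Q\le(k+1)d.\tag{1}$$

### 2.1 Block coordinate algorithms

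One iteration with block size $b$ is one oracle *call*. The algorithm chooses $x\in\mathbb R^d$ and $S\subseteq[d]$ with $|S|\le b$, and receives $(\partial_if(x))_{i\in S}$. Its choices are arbitrary Borel functions of a random seed and the earlier answers.

Let $N_b(\epsilon)$ be the least number of calls with which some algorithm finds $\hat x$ satisfying $f(\hat x)-f^*\le\epsilon$, with probability at least $2/3$, for every $f$ as above with $\|x^*\|_{\mathbf B}\le1$. The last condition only fixes the scale. We assume $\epsilon\le1/32$.

### 2.2 Sampling

Let $L=\lceil\log_2(k+1)\rceil$. The algorithm uses nested blocks $S_0\subseteq\dots\subseteq S_L=[d]$, which are constructed from $\mathbf M$ in Section 3 and then kept fixed. A random *level* $J$ is drawn according to
$$\mathbb P(J=\ell)=p_\ell=\frac{2^{-\ell}}{1-2^{-L}},\qquad \ell=1,\dots,L.$$
Put
$$\mathbf H_\ell=\mathbf M(\mathbf M_{S_\ell})^+,\qquad D_\ell(g)=g^\top(\mathbf M_{S_\ell})^+g .$$
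Both $\mathbf H_\ell g$ and $D_\ell(g)$ depend only on the entries of $g$ in $S_\ell$. The first predicts the whole vector from these entries, and $\mathbf H_L=\mathbf I$. The second measures the progress of an RNM step: for $g=\nabla f(y)$, Assumption 1 gives
$$f\big(y-(\mathbf M_{S_\ell})^+g\big)\le f(y)-\tfrac12D_\ell(g).\tag{2}$$

### 2.3 Randomized Newton steps with cuts

The basic routine, called a *trial*, tries to reduce a known bound $f(\bar x)-f^*\le\Delta$ by a factor of four. Replacing $f$ by $x\mapsto f(\bar x+\sqrt{\Delta/\mu}\,x)/\Delta$ divides $\mathbf M$ and $\mathbf B$ by $\mu$ and preserves the $\rho_j$ and the coordinate axes. So within a trial we may assume
$$\mu=1,\qquad f(0)-f^*\le1,\qquad\text{and hence}\qquad\|x^*\|\le\|x^*\|_{\mathbf B}\le\sqrt2.\tag{3}$$

Let $K$ be a sufficiently large absolute constant, and set
$$\Lambda=\log(Kd\rho_1/\epsilon),\qquad T=\lceil K^2\Lambda^{3/2}k\rceil,\qquad\tau=K/T.$$
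The trial keeps an iterate $x_t$ and a distribution $\pi_t$ over candidate minimizers. It starts from $x_1=0$ and $\pi_1=\mathcal N(0,\tau\mathbf B^{-1})$, and performs the following for $t=1,\dots,T$. All draws use fresh randomness, and fractions with zero denominator are read as zero.

1. **Query point.** Let $z_t$ be the mean of $\pi_t$, and put
$$\delta_t=z_t-x_t,\qquad y_t=x_t+\tau\delta_t,\qquad g_t=\nabla f(y_t).$$
Read $g_t$ on $S_0$ and let $u_t=\mathbf H_0g_t$. Any entry of $v_t=g_t-u_t$ now costs one partial derivative.

2. **Slope.** Draw $i_1,\dots,i_T$ independently with probabilities $\delta_{t,i}^2/\|\delta_t\|^2$, and set
$$\hat s_t=\langle u_t,\delta_t\rangle+\frac{\|\delta_t\|^2}{T}\sum_{n=1}^T\frac{v_{t,i_n}}{\delta_{t,i_n}},\qquad a_t=1+(\hat s_t)_+ .$$
If $\delta_t=0$, take $\hat s_t=0$.

3. **Newton step.** Draw a level $J=J_t$ and read $g_t$ on $S_J$. Put
$$x'=\begin{cases}y_t-(\mathbf M_{S_J})^+g_t&\text{if }\hat s_t\le D_J(g_t)/(4\tau)\quad\text{(accept)},\\ x_t&\text{otherwise.}\end{cases}$$
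Let $x_{t+1}=x'$ if $\|x'\|_{\mathbf B}\le3$, and $x_{t+1}=0$ otherwise. Store
$$\hat r_t=\frac{(\mathbf H_J-\mathbf H_{J-1})g_t}{a_t\,p_J}.$$

4. **Cut.** Let $\Pi_t$ be the orthogonal projector onto $\operatorname{span}\{z_1,\dots,z_t,\hat r_1,\dots,\hat r_{t-1}\}$. Put
$$G_{t,i}=\frac1d+\sum_{n<t}\hat r_{n,i}^2,\qquad\Gamma_t=\sum_iG_{t,i},\qquad q_{t,i}=\min\Big\{1,\ \frac{TG_{t,i}}{\Gamma_t}+\frac{Tz_{t,i}^2}{\|z_t\|^2}+(\Pi_t)_{ii}\Big\}.$$
Draw independent $\chi_{t,i}\sim\mathrm{Bernoulli}(q_{t,i})$ and set
$$\tilde r_{t,i}=\frac{\chi_{t,i}\,v_{t,i}}{a_t\,q_{t,i}},\qquad c_t=\frac{u_t}{a_t}+\Pi_t\tilde r_t,\qquad\phi_t(w)=\big(\tfrac14+\langle c_t,w-z_t\rangle\big)_+ .$$
Update $\pi_{t+1}\propto e^{-\phi_t}\pi_t$.

The trial returns $y_t$ for a uniformly random $t\in[T]$.

The vectors $\hat r_t$ and $\tilde r_t$ are two estimates of $v_t/a_t$ with different roles. The first is too noisy to define a cut, and serves only to find the directions and coordinates that matter in later steps. The second defines the cut, after projection onto those directions.

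All derivatives in step $t$ are read at the single point $y_t$. Since $\sum_iq_{t,i}\le4T$, their expected number is at most $\mathbb E|S_J|+5T$.

## 3 DETERMINANTAL SAMPLING

The distribution $\mathrm{DPP}(\mathbf M)$ assigns to $S\subseteq[d]$ a probability proportional to the principal minor of $\mathbf M$ indexed by $S$. Write $d_\beta=\operatorname{Tr}(\mathbf M(\mathbf M+\beta\mathbf I)^{-1})$.

**Lemma 1 (Mutný et al., 2020, Theorem 1 and Lemma 2).** *If $\hat S\sim\mathrm{DPP}(\frac1\beta\mathbf M)$, then $\mathbb E[(\mathbf M_{\hat S})^+]=(\mathbf M+\beta\mathbf I)^{-1}$ and $\mathbb E|\hat S|=d_\beta$.*

This controls the mean of the residual $\mathbf R_S=\mathbf M-\mathbf M(\mathbf M_S)^+\mathbf M$. A union of a few samples controls its norm. A guarantee of the same form is known for ridge leverage score sampling (Musco and Musco, 2017).

**Lemma 2 (Unions of samples).** *Let $S$ be the union of $n=\lceil6\log(4d)\rceil$ independent samples from $\mathrm{DPP}(\frac8\beta\mathbf M)$. With probability at least $1/4$, both $\mathbf R_S\preceq\beta\mathbf I$ and $|S|\le16nd_\beta$.*

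Let $\alpha=\mu(k+1)^2$. For each $i=0,\dots,L-1$, take a set that satisfies both conclusions of Lemma 2 with $\beta=4^{-i}\alpha$. This requires no oracle calls. For $\ell<L$, let $S_\ell$ be the union of the sets with $i\le\ell$.

**Proposition 1 (Nested blocks).** *For $g\in\mathbb R^d$, the vector $\hat v=(\mathbf H_J-\mathbf H_{J-1})g/p_J$ satisfies*
$$\mathbb E\hat v=g-\mathbf H_0g,\qquad\|\hat v\|^2\le4\alpha D_J(g).$$
*Moreover, $\|\mathbf H_0g\|^2_{\mathbf M^{-1}}=D_0(g)\le D_J(g)$ and $\mathbb E|S_J|\lesssim(Q/k)\log(4d)$.*

The vector $\hat v$ is a randomized multilevel estimator in the sense of Rhee and Glynn (2015). Its size is bounded by the progress of the Newton step on the same block. All proofs are in the appendix.

## 4 CONVERGENCE ANALYSIS

**Theorem 1 (Upper bound).** *For all $\mathbf M,\mu,\kappa$ as above, all $b\in[d]$ and all $\epsilon\le1/32$,*
$$N_b(\epsilon)\lesssim\Big(k+\frac Qb\Big)\log^5\frac{d\rho_1}{\epsilon}.$$

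We analyze a trial by bounding $\sum_t\phi_t(x^*)$ from both sides. In Lemmas 3–5 and Proposition 2 we assume (3), and hidden constants do not depend on $K$. Define
$$\mathcal V=\log\det\Big(\mathbf I+14\tau\sum_{t=1}^T\mathbf B^{-1/2}c_tc_t^\top\mathbf B^{-1/2}\Big),\qquad h_t=\frac1\tau\sum_{\ell=1}^Lp_\ell D_\ell(g_t).$$

The first lemma is a soft version of the center of gravity method (Levin, 1965; Newman, 1965). It says that no point near the origin can escape most of the cuts unless $\mathcal V$ is large.

**Lemma 3 (Cuts).** *For any sequence $c_1,\dots,c_T$, we have $\|z_t\|_{\mathbf B}^2\le3K$ for all $t\le T$, and for every $w\in\mathbb R^d$,*
$$\sum_{t=1}^T\phi_t(w)\ge\frac T{28}-\frac{\|w\|_{\mathbf B}^2}{2\tau}-\frac{\mathcal V}2 .$$

The second lemma says that cuts made with exact gradients would rarely penalize $x^*$, except at steps where $y_t$ is already accurate. Let $T_{\rm good}$ be the number of $t$ with $f(y_t)-f^*<1/4$.

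**Lemma 4 (Descent or cut).** *We have $\mathbb E\sum_th_t/a_t^2\le6T$ and*
$$\mathbb E\sum_{t=1}^T\Big(\frac14+\frac{\langle g_t,x^*-z_t\rangle}{a_t}\Big)_+\le\frac14\,\mathbb E\,T_{\rm good}+\frac{34T}K .$$

The third lemma says that the sampled cuts are almost as good as the exact ones at $x^*$. They need not be close to the exact cuts in norm.

**Lemma 5 (Cuts from few coordinates).** *We have*
$$\mathbb E\sum_{t=1}^T\Big|\Big\langle c_t-\frac{g_t}{a_t},\,x^*-z_t\Big\rangle\Big|\lesssim\frac TK,\qquad\mathbb E\,\mathcal V\lesssim\frac TK .$$

Together they show that a trial succeeds with constant probability.

**Proposition 2 (One trial).** *A trial returns a point $y$ with $f(y)-f^*<1/4$ with probability at least $1/8$.*

Theorem 1 follows by repeating and restarting trials. For the converse we use the following result, which is the case $\mu=R=1$ of the cited corollary, on its quadratic subclass.

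**Lemma 6 (Dorn et al., 2026, Corollary 2.4).** *Let $\rho\ge1$ and $\epsilon\le1/32$. Consider the quadratics on $\mathbb R^m$ with Hessian between $\mathbf I$ and $\rho\mathbf I$ and minimizer in the unit ball. A randomized algorithm that minimizes each of them to accuracy $\epsilon$, with probability at least $2/3$, needs a budget of at least $m\min\{m,\sqrt\rho\}/4096$ exact function values.*

**Theorem 2 (Lower bound).** *Under the conditions of Theorem 1,*
$$N_b(\epsilon)\ge\frac1{8192}\max\Big\{k,\ \frac{Q}{b(1+\log d)}\Big\}.$$
*This remains true if $f$ is quadratic and a call may return any $b$ directional derivatives.*

Mutný et al. observed that the performance of uniform sampling can change when $\mathbf M$ is rotated. By Theorems 1 and 2, the optimal performance changes by at most logarithmic factors. In the same sense, coordinate blocks are as informative as arbitrary subspaces.

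## 5 OPTIMAL BLOCK SIZE

The two theorems determine the whole trade-off between block size and iteration count.

**Corollary 1.** *Let $b^*=\lceil Q/(k+1)\rceil$. Then $N_b=\tilde\Theta(Q/b)$ for $b\le b^*$ and $N_b=\tilde\Theta(k)$ for $b\ge b^*$.*

The speedup from larger blocks is therefore linear up to $b^*$, and there is none beyond it. Suppose a call costs $t_0+b$, where $t_0\ge0$ is a fixed overhead such as memory access. Every block size then costs $\tilde\Omega(t_0k+Q)$ in total, and $b^*$ attains this for all $t_0$ simultaneously.

We now take $\kappa=0$ and evaluate (1) on three spectra. In these examples $\theta\ge1$, and constants may depend on the decay parameters $\gamma$ and $\nu$.

### 5.1 Exponential decay

Let $\rho_j=1+\theta\gamma^j$ with $\gamma\in(0,1)$, as for squared exponential kernels. Then $k\le1+\log\theta/\log(1/\gamma)$. For $j>k$ we have $\sqrt{\rho_j}\le1+(k+1)\gamma^{(j-k-1)/2}$, so $Q\asymp d+k^2$. Thus $\tilde O(d)$ partial derivatives suffice, and the condition number enters only through logarithms.

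### 5.2 Polynomial decay

Let $\rho_j=1+\theta j^{-\nu}$ with $\nu>0$ and $\theta\le d^{\nu+2}$, as for Matérn kernels. Then $k\asymp\theta^{1/(\nu+2)}$ and $Q\asymp d+k^2+\sqrt\theta\sum_{j>k}j^{-\nu/2}$, which gives
$$Q\asymp\begin{cases}d+\sqrt\theta\,d^{1-\nu/2}&\text{if }\nu<2,\\ d+\theta^{2/(\nu+2)}&\text{if }\nu>2.\end{cases}$$
For $\nu<2$, the usual square root of the condition number is unavoidable. For $\nu>2$, the optimal exponent is $2/(\nu+2)<1/2$, and $b^*\asymp k+d/k$. The example in the introduction is $\nu=4$, $\theta=d^3$.

### 5.3 Few large eigenvalues

Let $\rho_1,\dots,\rho_m\ge m^2$ be arbitrarily large and let the remaining $\rho_j$ be $O(1)$. Then
$$k\asymp m,\qquad Q\asymp d+m^2,\qquad b^*\asymp m+d/m .$$
In partial derivatives, up to $\sqrt d$ outlying eigenvalues therefore cost only logarithmic factors. Methods that read whole gradients need $\Omega(dm)$ partial derivatives on this class.

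## 6 CONCLUSION

Under a Hessian over-approximation, the complexity of block coordinate optimization is $\tilde\Theta(k+Q/b)$, and the optimal block size is of order $Q/k$. Both depend on $\mathbf M$ only through its spectrum, and nested determinantal blocks attain them.

The algorithm needs to know $\mathbf M$. Between calls it computes the mean of an explicit log-concave density, and we do not claim that this is practical. Reaching the same bound with cheap iterations, and finding the exact logarithmic factors, remain open.

---

# Supplementary Material

## A PROOFS

### A.1 Determinantal sampling

The matrix $\mathbf P_S=\mathbf M^{1/2}(\mathbf M_S)^+\mathbf M^{1/2}$ is the orthogonal projector onto $\mathbf M^{1/2}\operatorname{span}\{e_i:i\in S\}$. Hence $\mathbf R_S=\mathbf M^{1/2}(\mathbf I-\mathbf P_S)\mathbf M^{1/2}$ is positive semidefinite and decreases as $S$ grows.

**Proof of Lemma 2.** Let $\hat S_1,\dots,\hat S_n$ be the samples. By Lemma 1,
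$$\mathbb E\,\mathbf R_{\hat S_i}=\tfrac\beta8\mathbf M\big(\mathbf M+\tfrac\beta8\mathbf I\big)^{-1}\preceq\tfrac\beta8\mathbf I .$$
The map $\psi(\mathbf R)=\mathbf I-\beta(\mathbf R+\beta\mathbf I)^{-1}$ is monotone on positive semidefinite matrices. It satisfies $0\preceq\psi(\mathbf R)\preceq\mathbf I$ and $\psi(\mathbf R)\preceq\mathbf R/\beta$. So the matrices $\mathbf X_i=\psi(\mathbf R_{\hat S_i})$ satisfy
$$\mathbb E\mathbf X_i\preceq\tfrac18\mathbf I,\qquad\psi(\mathbf R_S)\preceq\frac1n\sum_i\mathbf X_i .$$

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For independent $0\preceq\mathbf X_i\preceq\mathbf I$ and $\sigma=\lambda_{\max}(\sum_i\mathbb E\mathbf X_i)$, it gives $\mathbb P(\lambda_{\max}(\sum_i\mathbf X_i)\ge x)\le d(e\sigma/x)^x$ for $x\ge\sigma$. At $x=n/2$ this is at most $d(e/4)^{n/2}\le1/4$. Outside this event $\psi(\mathbf R_S)\preceq\mathbf I/2$, which means $\mathbf R_S\preceq\beta\mathbf I$.

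Finally, $\mathbb E|S|\le nd_{\beta/8}\le8nd_\beta$. By Markov's inequality the size bound fails with probability at most $1/2$. ∎

**Proof of Proposition 1.** The formula for $\mathbb E\hat v$ telescopes. Write $\mathbf P_\ell=\mathbf P_{S_\ell}$. Then
$$\mathbf H_\ell=\mathbf M^{1/2}\mathbf P_\ell\mathbf M^{-1/2},\qquad D_\ell(g)=\|\mathbf P_\ell\mathbf M^{-1/2}g\|^2=\|\mathbf H_\ell g\|_{\mathbf M^{-1}}^2 ,$$
and $D_\ell(g)$ is nondecreasing in $\ell$. The vector $\eta=(\mathbf P_\ell-\mathbf P_{\ell-1})\mathbf M^{-1/2}g$ satisfies $\eta=(\mathbf I-\mathbf P_{\ell-1})\eta$ and $\|\eta\|^2\le D_\ell(g)$. Therefore
$$\|(\mathbf H_\ell-\mathbf H_{\ell-1})g\|^2=\|\mathbf M^{1/2}(\mathbf I-\mathbf P_{\ell-1})\eta\|^2\le\|\mathbf R_{S_{\ell-1}}\|\,\|\eta\|^2\le4^{1-\ell}\alpha D_\ell(g).$$
Dividing by $p_\ell^2\ge4^{-\ell}$ gives the bound on $\|\hat v\|^2$.

For the block size, note that $p_L\le2/(k+1)$ and $\mathbb P(J\ge i)\le2^{2-i}$. Hence
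$$\mathbb E|S_J|\lesssim\frac dk+\log(4d)\sum_{j=1}^d\sum_{i\ge0}\min\Big\{2^{-i},\frac{2^i\lambda_j}\alpha\Big\}\lesssim\frac dk+\log(4d)\sum_{j=1}^d\min\Big\{1,\sqrt{\frac{\lambda_j}\alpha}\Big\}.$$
Since $\kappa\le1/\rho_k\le4/(k+1)^2$,
$$\frac1{\rho_j}=\frac\mu{\lambda_j}+\kappa\le\frac{5}{(k+1)^2\min\{1,\lambda_j/\alpha\}}.$$
So the last sum is at most $k+\sum_{j>k}\sqrt{5\rho_j}/(k+1)$. By (1), this and $d/k$ are both $\lesssim Q/k$. ∎

### A.2 Convergence analysis

In the analysis of a trial, $\alpha=(k+1)^2\le4k^2$ and $\mathbf B\succeq\mathbf I$. We take $K\ge264$. Note that $\tau\le1/K$ and $\log T\lesssim\Lambda$.

**Proof of Lemma 3.** Each $\pi_t$ is log-concave because the $\phi_t$ are convex. By Grünbaum's inequality for log-concave densities (Lovász and Vempala, 2007), every closed half-space containing the mean $z_t$ has $\pi_t$-mass at least $1/e>1/3$.

Let $Z_t=\int e^{-\sum_{n<t}\phi_n}d\pi_1$. We have $\phi_t\ge1/4$ where $\langle c_t,w-z_t\rangle\ge0$, and $\phi_t\le1/4$ where $\langle c_t,w-z_t\rangle\le0$. Hence
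$$\frac14\le\frac{e^{-1/4}}3\le\frac{Z_{t+1}}{Z_t}\le1-\frac{1-e^{-1/4}}3\le e^{-1/14}.\tag{4}$$

If $z_t\neq0$, consider the half-space $\{w:z_t^\top\mathbf B(w-z_t)\ge0\}$. Using $\pi_t\le\pi_1/Z_t$ and the Gaussian tail bound,
$$\tfrac13\le4^{t-1}\exp\big(-\|z_t\|_{\mathbf B}^2/(2\tau)\big).$$
Thus $\|z_t\|_{\mathbf B}^2\le2\tau T\log4\le3K$.

For the second claim, use
$$\phi_t(w+\xi)\le\phi_t(w)+|\langle c_t,\xi\rangle|\le\phi_t(w)+\tfrac1{28}+7\langle c_t,\xi\rangle^2 .$$
Shifting the Gaussian integral by $w$ gives
$$Z_{T+1}\ge\exp\Big(-\sum_t\phi_t(w)-\frac T{28}-\frac{\|w\|_{\mathbf B}^2}{2\tau}\Big)\ \mathbb E_{\xi\sim\pi_1}\Big[e^{-7\sum_t\langle c_t,\xi\rangle^2}\,e^{-w^\top\mathbf B\xi/\tau}\Big].$$
By the symmetry $\xi\mapsto-\xi$, the last factor may be replaced by $\cosh(w^\top\mathbf B\xi/\tau)\ge1$. The remaining Gaussian expectation equals $e^{-\mathcal V/2}$. Comparing with $Z_{T+1}\le e^{-T/14}$ from (4) proves the claim. ∎

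Since $\|x_t\|_{\mathbf B}\le3$, all of $x_t,y_t,z_t$ lie in the ball $\|y\|_{\mathbf B}^2\le3K$. On this ball, Assumption 1 and $\mathbf M\preceq\rho_1\mathbf B$ give
$$\|\nabla f(y)\|_{\mathbf M^{-1}}^2\le2(f(y)-f^*)\le\rho_1\|y-x^*\|_{\mathbf B}^2\lesssim K\rho_1.\tag{5}$$

**Proof of Lemma 4.** Condition on the history before step $t$ and drop the index $t$. Let
$$s=\langle g,\delta\rangle,\qquad\zeta=\hat s-s,\qquad\hat h=D_J(g)/\tau ,$$
so that $\mathbb E\hat h=h$.

The estimate $\hat s$ uses the $\ell_2$ sampling of Clarkson et al. (2012). It is unbiased, with variance at most $\|\delta\|^2\|v\|^2/T$. We have $\|\delta\|^2\le12K$. Proposition 1 and Jensen's inequality give $\|v\|^2\le4\alpha\tau h$. Therefore
$$\mathbb E\zeta^2\le\frac{48K^2\alpha h}{T^2}\le\frac{192h}{K^2}\le\frac hK.\tag{6}$$

We first record two deterministic bounds.

*Progress.* Convexity gives $f(y)\le f(x)+\tau s$. Resetting to $0$ never increases $f$: if $\|x'\|_{\mathbf B}>3$, then $\|x'-x^*\|_{\mathbf B}>\sqrt2$ and so $f(x')>f^*+1\ge f(0)$. With (2), this gives
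$$f(x_t)-f(x_{t+1})\ge\tau X,\qquad X:=(\hat h/2-s)\,\mathbf 1[\hat s\le\hat h/4].$$

*Penalty.* Convexity also gives $\langle g,z-x^*\rangle\ge(1-\tau)s+f(y)-f^*$. Since $1\le a\le1+s_++|\zeta|$ and $\tau\le1/2$,
$$\Big(\frac14+\frac{\langle g,x^*-z\rangle}a\Big)_+\le\frac14\mathbf 1\big[f(y)-f^*<\tfrac14\big]+Y,\qquad Y:=s_-+\frac{(|\zeta|-s_+)_+}4 .$$

Put $\omega=(h/8+s_-)\,\mathbf 1[s\le h/8]$. We claim that
$$\mathbb EX\ge\omega-\frac{32}K,\qquad\mathbb E\frac h{a^2}\le5+8\omega,\qquad\mathbb EY\le\omega+\frac1K.\tag{7}$$

*Case $s\le h/8$.* On rejection, $\hat h/2-s<2\hat s-s\le s_++2|\zeta|$. By (6),
$$\mathbb EX\ge\frac h2-s-s_+-2\sqrt{h/K}\ge\frac h4+s_--2\sqrt{h/K}\ge\omega-\frac8K .$$
Also $h/a^2\le h\le8\omega$ and $\mathbb EY\le s_-+\frac14\sqrt{h/K}\le\omega+1/K$.

*Case $s>h/8$.* Here $s>0$ and $\omega=0$. By Chebyshev's inequality, the event $\mathcal E=\{\hat s<s/2\}$ has probability at most $4h/(Ks^2)$.

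- Outside $\mathcal E$, acceptance implies $\hat h/2\ge2\hat s\ge s$, so $X\ge0$. Always $X\ge-s$. Hence $\mathbb EX\ge-4h/(Ks)\ge-32/K$.
- Outside $\mathcal E$, we have $h/a^2\le8s/(1+s/2)^2\le4$. The event $\mathcal E$ contributes at most $4h^2/(Ks^2)\le256/K\le1$ to the mean of $h/a^2$.
- Since $(|\zeta|-s)_+\le\zeta^2/(4s)$, we get $\mathbb EY\le h/(16Ks)\le1/K$.

This proves (7). The total decrease of $f$ along the iterates is at most $f(0)-f^*\le1$. Summing the first inequality of (7) therefore gives
$$\mathbb E\sum_t\omega_t\le\frac1\tau+\frac{32T}K=\frac{33T}K .$$
Summing the other two inequalities of (7) proves the lemma. ∎

**Proof of Lemma 5.** Put $r_t=v_t/a_t$. Let $\mathbb E_t$ denote expectation given the history before step $t$ and the value $\hat s_t$. Under $\mathbb E_t$, the quantities $r_t,z_t,\Pi_t,G_t,q_t$ are fixed, and $\hat r_t$ is independent of $\chi_t$. By Proposition 1,
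$$\mathbb E_t\hat r_t=\mathbb E_t\tilde r_t=r_t,\qquad\|r_t\|^2\le\mathbb E_t\|\hat r_t\|^2\le4\alpha\tau h_t/a_t^2 .$$
Let $\Gamma=\Gamma_{T+1}=1+\sum_t\|\hat r_t\|^2$. Lemma 4 gives
$$\mathbb E\sum_t\|r_t\|^2\le\mathbb E\,\Gamma\le1+24\alpha K\lesssim Kk^2.\tag{8}$$
Proposition 1 and (5) give $\|\hat r_t\|^2\le4\alpha\|g_t\|_{\mathbf M^{-1}}^2\lesssim\alpha K\rho_1$. So $\log(d\Gamma)\lesssim\Lambda$ always holds.

Because $\Pi_tz_t=z_t$, the error of the cut splits into three terms:
$$\Big\langle c_t-\frac{g_t}{a_t},x^*-z_t\Big\rangle=-\langle(\mathbf I-\Pi_t)r_t,x^*\rangle-\langle\tilde r_t-r_t,z_t\rangle+\langle\tilde r_t-r_t,\Pi_tx^*\rangle .$$

*First term.* By Jensen's inequality, we may replace $r_t$ by $\hat r_t$ when bounding the expected absolute value. The vector $(\mathbf I-\Pi_t)\hat r_t$ is orthogonal to the range of $\Pi_t$ and lies in the range of every later projector. These vectors are therefore mutually orthogonal. The Cauchy–Schwarz and Bessel inequalities give
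$$\sum_t|\langle(\mathbf I-\Pi_t)\hat r_t,x^*\rangle|\le\sqrt\Gamma\,\|x^*\|.$$

*Second term.* It has mean zero under $\mathbb E_t$, and by the choice of $q_t$ its variance is
$$\sum_i\Big(\frac1{q_{t,i}}-1\Big)r_{t,i}^2z_{t,i}^2\le\frac{\|z_t\|^2\|r_t\|^2}T\le\frac{3K\|r_t\|^2}T .$$
By Cauchy–Schwarz and (8), its expected absolute values sum to at most $\sqrt{3K\,\mathbb E\Gamma}$.

*Third term.* Let $w_t=\Pi_tx^*$. The algorithm does not know this vector and cannot adapt $q_t$ to it. We first show that all the $w_t$ share a small envelope $W_i=\max_t|w_{t,i}|$, by the Rademacher–Menshov argument.

With $w_0=0$, the increments $w_t-w_{t-1}$ are orthogonal and their squared norms sum to at most $\|x^*\|^2$. For a dyadic interval $I\subseteq[T]$, let $w_I$ be the sum of the increments in $I$. There are $n=1+\lfloor\log_2T\rfloor$ dyadic lengths, and each $w_t$ is a sum of at most $n$ vectors $w_I$. Thus $W_i^2\le n\sum_Iw_{I,i}^2$. Intervals of equal length are disjoint, so summing over $i$ gives
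$$\|W\|\le n\|x^*\|\lesssim\Lambda .\tag{9}$$

The third term equals $\sum_i(\chi_{t,i}/q_{t,i}-1)r_{t,i}w_{t,i}$. This is the conditional mean, given $\chi_t$, of
$$A_t=\sum_i\Big(\frac{\chi_{t,i}}{q_{t,i}}-1\Big)\hat r_{t,i}w_{t,i},$$
so it suffices to bound $\mathbb E\sum_t|A_t|$.

Call $(t,i)$ a *jump* if $\hat r_{t,i}^2>G_{t,i}$. Fix $\hat r_t$ and average over $\chi_t$. For jumps we use $\mathbb E_t|\chi_{t,i}/q_{t,i}-1|\le2$. For the other coordinates we use the variance, together with $1/q_{t,i}-1\le\Gamma_t/(TG_{t,i})$. This yields
$$\mathbb E_t\big[|A_t|\,\big|\,\hat r_t\big]\le2\sum_{i:\ \rm jump}|\hat r_{t,i}w_{t,i}|+\Big(\frac{\Gamma_t}T\sum_{i:\ \rm no\ jump}\frac{\hat r_{t,i}^2}{G_{t,i}}\,w_{t,i}^2\Big)^{1/2}.\tag{10}$$

We now sum the right side of (10) along each sample path, one coordinate at a time, in the manner of AdaGrad (Duchi et al., 2011). At a jump, $G_{t+1,i}>2G_{t,i}$ and $|\hat r_{t,i}|\le\sqrt{G_{t+1,i}}$. A geometric series gives
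$$\sum_{t:\ \rm jump}|\hat r_{t,i}|\le\tfrac72\sqrt{G_{T+1,i}} .$$
At the other times we use $x\le\log_2(1+x)$ for $x\in[0,1]$, which gives
$$\sum_{t:\ \rm no\ jump}\frac{\hat r_{t,i}^2}{G_{t,i}}\le\log_2\frac{G_{T+1,i}}{G_{1,i}}\le\log_2(d\Gamma).$$
Using $|w_{t,i}|\le W_i$, $\Gamma_t\le\Gamma$, Cauchy–Schwarz and (9), the sum over $t$ of the right side of (10) is at most
$$7\sqrt\Gamma\,\|W\|+\sqrt{\Gamma\log_2(d\Gamma)}\,\|W\|\lesssim\Lambda^{3/2}\sqrt\Gamma .$$

Adding the three terms and using (8), the total expected error is
$$\lesssim(\sqrt K+\Lambda^{3/2})\sqrt K\,k\lesssim K\Lambda^{3/2}k\le T/K .$$

*The determinant.* Let $\bar c_t=\mathbf B^{-1/2}c_t$, and let $\mathbf E$ project onto the eigenvectors of $\mathbf M$ with indices $j>k$. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its two diagonal blocks. Hence
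$$\mathcal V\le k\log\Big(1+14\tau\sum_t\|\bar c_t\|^2\Big)+14\tau\sum_t\|\mathbf E\bar c_t\|^2.\tag{11}$$

By Proposition 1, $\|u_t\|^2_{\mathbf M^{-1}}\le\tau h_t$. Since $\rho_j<\alpha$ for $j>k$,
$$\|\mathbf B^{-1/2}u_t\|^2\le\rho_1\tau h_t,\qquad\|\mathbf E\mathbf B^{-1/2}u_t\|^2\le\alpha\tau h_t .$$
Since $\mathbf B\succeq\mathbf I$ and $q_{t,i}\ge(\Pi_t)_{ii}$,
$$\mathbb E_t\|\mathbf B^{-1/2}\Pi_t\tilde r_t\|^2\le\|\Pi_tr_t\|^2+\sum_i\Big(\frac1{q_{t,i}}-1\Big)r_{t,i}^2(\Pi_t)_{ii}\le2\|r_t\|^2 .$$
With Lemma 4 and (8), these bounds give
$$\mathbb E\sum_t\|\bar c_t\|^2\lesssim K(\rho_1+k^2),\qquad\mathbb E\sum_t\|\mathbf E\bar c_t\|^2\lesssim Kk^2 .$$
Applying Jensen's inequality in (11), we obtain $\mathbb E\mathcal V\lesssim k\Lambda+K^2k^2/T\lesssim T/K$. ∎

**Proof of Proposition 2.** By (3), $\|x^*\|_{\mathbf B}^2/(2\tau)\le T/K$. Lemma 3 at $w=x^*$ and Lemma 5 give
$$\mathbb E\sum_t\phi_t(x^*)\ge\frac T{28}-O\Big(\frac TK\Big).$$
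The map $s\mapsto s_+$ is $1$-Lipschitz, so Lemmas 4 and 5 give
$$\mathbb E\sum_t\phi_t(x^*)\le\frac14\,\mathbb E\,T_{\rm good}+O\Big(\frac TK\Big).$$
The success probability is therefore $\mathbb E\,T_{\rm good}/T\ge1/7-O(1/K)$. This is at least $1/8$ for a large enough absolute constant $K$. ∎

**Proof of Theorem 1.** Fix $K$ as in Proposition 2. Initially $f(0)-f^*\le\frac12\|x^*\|_{\mathbf M}^2\le\rho_1$. We run $m=\lceil\log_2(\rho_1/\epsilon)\rceil$ stages, each meant to halve the current bound $\Delta$.

In a stage, normalize as in (3) and run $n=\lceil8\log(10m)\rceil$ independent trials. If the current bound is valid, then with probability at least $1-1/(10m)$ one of the outputs has error below $1/4$.

We combine the outputs without function values. Given two points $y,y'$ in the ball $\|\cdot\|_{\mathbf B}^2\le3K$, bisect the segment between them according to the sign of the derivative of $f$ along it, computed from a full gradient. By (5), the function $\theta\mapsto f(y+\theta(y'-y))$ is $O(\rho_1)$-Lipschitz on $[0,1]$. So $O(\Lambda)$ bisections give a point of the segment with value at most $\min\{f(y),f(y')\}+1/(4n)$. Merging the $n$ outputs one after another stays inside the ball, and ends at a point with error at most $1/2$ if some trial succeeded. Hence all stages succeed with probability at least $9/10$.

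It remains to count calls. Reading $\ell$ partial derivatives at one point takes at most $1+\ell/b$ calls. By Proposition 1 and (1), the expected number of calls in a trial is at most
$$T+\frac{T(\mathbb E|S_J|+5T)}b\lesssim\Lambda^3\Big(k+\frac Qb\Big).$$
This holds whether or not the earlier stages succeeded. A merge takes $O(\Lambda)(1+d/b)\lesssim\Lambda(k+Q/b)$ calls. Since $m,n\lesssim\Lambda$, the expected total is $O(\Lambda^5(k+Q/b))$.

Stop the algorithm when it reaches ten times this bound. By Markov's inequality this adds at most $1/10$ to the failure probability, so the algorithm succeeds with probability at least $4/5$. Finally, $\Lambda\lesssim\log(d\rho_1/\epsilon)$. ∎

### A.3 Lower bound

**Proof of Theorem 2.** Write $\mathbf M=\mathbf U\operatorname{diag}(\lambda)\mathbf U^\top$ and $\xi=\mathbf U^\top\mathbf B^{1/2}x$. Fix $m\in[d]$. Given a quadratic $F$ from Lemma 6 with $\rho=\rho_m$, define
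$$f(x)=F(\xi_1,\dots,\xi_m)+\frac12\sum_{j>m}\xi_j^2 .$$
In the variables $\xi$, its Hessian lies between $\mathbf I$ and $\operatorname{diag}(\rho_1,\dots,\rho_d)$. In the variables $x$ it therefore lies between $\mathbf B$ and $\mathbf M$. Also $\|x^*\|_{\mathbf B}\le1$, and an $\epsilon$-minimizer of $f$ gives an $\epsilon$-minimizer of $F$.

A central difference computes a directional derivative of a quadratic exactly. So any $b$ directional derivatives of $f$ at one point can be obtained from $2b$ values of $F$. They can also be obtained from $2m$ values, by computing all of $\nabla F$. Lemma 6 yields
$$2\min\{b,m\}\,N_b(\epsilon)\ge\frac{m\min\{m,\sqrt{\rho_m}\}}{4096}\qquad\text{for every }m\in[d].$$
Taking $m=k$ gives $N_b(\epsilon)\ge k/8192$. The same inequality gives $\min\{m,\sqrt{\rho_m}\}\le8192\,bN_b(\epsilon)/m$ for every $m$. Summing over $m$ gives $Q\le8192\,bN_b(\epsilon)(1+\log d)$. ∎
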